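# A SHORT PROOF OF THE RISK BOUND FOR DEEP MINIMAX INSTRUMENTAL VARIABLES REGRESSION

Claude

*Autonomous unpublished manuscript*

## ABSTRACT

Anonymous (2027) shows that neural minimax estimators for instrumental-variable (IV) mean, expectile, and quantile regression have expected adversarial-moment risk $O(n^{-\zeta/(d_{\max}+2\zeta)}(\log n)^{3/2})$. That proof combines two imported theorems on ReLU networks with symmetrization and Dudley's entropy bound, and it treats the scores separately. We give one elementary proof for all three scores, including the network results. A Hölder function is approximated by a maximum of polynomials of fixed degree, which requires no partition of unity. Monotonicity of the score reduces the statistical error to a finite maximum, which Jensen's inequality controls. The argument recovers the theorem and its oracle inequalities in full, and it also covers the unsmoothed quantile estimator.

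## 1 INTRODUCTION

When a regressor $X$ is endogenous, an instrument $Z$ provides information about its effect on an outcome $Y$ through a conditional moment restriction. Mean, expectile, and quantile IV regression all take the form

$$\mathbb E[\rho\{Y-f_0(X)\}\mid Z]=0, \tag{1}$$

where $f_0$ is the structural function and $\rho$ is a nondecreasing score.

Adversarial methods fit $f_0$ by testing (1) against a class of critics (Lewis & Syrgkanis, 2018; Dikkala et al., 2020). Anonymous (2027), called *the source* below, uses ReLU networks for both players. Its main result, Theorem 4.1, is a risk bound common to the three scores. The proof takes an approximation theorem and a covering bound from Feng et al. (2024). It then applies symmetrization and Dudley's bound, in the uniform metric for smoothed quantiles and in a random metric for means and expectiles.

This paper gives a simpler proof, whose only outside tools are Taylor's theorem and Jensen's inequality. The simplifications are as follows.

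- **A maximum replaces the partition of unity.** The usual network constructions join local Taylor polynomials by multiplying them by bump functions, or by locating the input's grid cell. We subtract a polynomial penalty from each Taylor polynomial and take the largest result. One inequality verifies the approximation for every smoothness order.
- **One argument covers all scores.** The proof uses monotonicity, an envelope, and a Lipschitz bound in expectation. It does not use continuity of the score, so the bandwidth disappears from the statistical error.
- **No empirical-process theorem is needed.** We round the network weights once and bound a finite maximum directly, without symmetrization, chaining, or random metrics.

Several ingredients are classical, and Appendix A credits them.

### 1.1 Paper organization

Section 2 fixes notation, Section 3 recalls the estimators, and Section 4 states the results. Appendices A–C contain related work, definitions, and an outline. The full proofs are in Appendices D and E.

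## 2 PRELIMINARIES

The data are $n\ge2$ independent copies of $(Y,X,Z)\in\mathbb R\times[0,1]^d\times[0,1]^p$, with law $P$ and empirical measure $P_n$. Put $d_{\max}=\max(d,p)$ and $t_+=\max(t,0)$. Uniform distances between functions are taken over the relevant cube. Constants in $\lesssim$, $\asymp$, and $O(\cdot)$ depend only on the dimensions and on the fixed constants in the assumptions.

The population classes $\mathcal F^*$ and $\mathcal G^*$ are the Hölder balls of smoothness $\zeta>0$ and radius $B_0$ in dimensions $d$ and $p$. The neural classes $\mathcal F_n$ and $\mathcal G_n$ consist of the ReLU networks in those dimensions with width at most $\mathcal W$, depth at most $\mathcal D$, and at most $\mathcal S$ nonzero parameters. Their parameters are bounded in magnitude by $\mathcal B_{\rm par}\ge1$ and their outputs by $B_0$. Note that $\mathcal G_n=-\mathcal G_n$. Appendix B gives the conventions. Set

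$$H_n=\mathcal S\mathcal D\log(e+n\mathcal B_{\rm par}\mathcal W),\qquad \varepsilon_n=n^{-\zeta/(d_{\max}+2\zeta)},\qquad r_n=\varepsilon_n(\log n)^{3/2}.$$

## 3 METHOD

We write the source's estimators in a single notation.

### 3.1 A common minimax formulation

Let $\rho_h$ be the score used for fitting, where $h\ge0$ is a bandwidth and $\rho_0=\rho$. For a critic class $\mathcal V$, define

$$\ell_{f,g}=\rho_h\{Y-f(X)\}\,g(Z),\qquad \mathcal L_{\mathcal V,h}(f)=\sup_{g\in\mathcal V}|P\ell_{f,g}|.$$

Thus $\mathcal L_{\mathcal V,0}$ is the risk under the original score. The estimator is any measurable choice of

$$\widehat f\in\operatorname*{argmin}_{f\in\mathcal F_n}\ \sup_{g\in\mathcal G_n}|P_n\ell_{f,g}|. \tag{2}$$

### 3.2 IV mean and expectile regression

For an expectile level $\tau\in(0,1)$, the score is $\rho(t)=2\tau t_+-2(1-\tau)(-t)_+$. The mean score $\rho(t)=t$ is the case $\tau=1/2$. In both models we set $h=0$.

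### 3.3 IV quantile regression and smoothing

For a quantile level $\tau\in(0,1)$, the original and smoothed scores are

$$\rho(t)=\tau-\mathbf 1\{t\le0\},\qquad \rho_h(t)=\int\rho(t+hs)K(s)\,ds. \tag{3}$$

Here $K$ is a fixed probability density with $\mu_1=\int|s|K(s)\,ds<\infty$.

## 4 THEORETICAL ANALYSIS

**Assumption 4.1.** *Restriction (1) holds for some $f_0\in\mathcal F^*$. In the mean and expectile models, $\mathbb E(Y^2\mid Z)\le K_Y^2$ almost surely. In the quantile model, $Y$ has a conditional density given $(X,Z)$ that is bounded by $M_0$.*

The source's hypotheses imply this assumption. In particular, its condition $\mathbb E\{\exp(Y^2/K_Y^2)\mid Z\}\le2$ gives the second-moment bound because $e^t\ge1+t$.

### 4.1 Network scaling

The source prescribes the following architecture, with sufficiently large fixed constants:

$$\mathcal D\asymp\log n,\qquad \mathcal W\asymp\mathcal B_{\rm par}\asymp n^{d_{\max}/(d_{\max}+2\zeta)},\qquad \mathcal S\asymp n^{d_{\max}/(d_{\max}+2\zeta)}\log n. \tag{4}$$

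### 4.2 Population risk bounds

Write $d_{\to,1}=\sup_{g^*\in\mathcal G^*}\inf_{g\in\mathcal G_n}\|g-g^*\|_{L^1(P_Z)}$ for the critic approximation error.

**Proposition 4.1 (Oracle inequality).** *Under Assumption 4.1, in each of the three models and for every architecture,*

$$\mathbb E\,\mathcal L_{\mathcal G^*,h}(\widehat f)+\mathbb E\,\mathcal L_{\mathcal G^*,0}(\widehat f)\lesssim\sqrt{H_n/n}+\inf_{f\in\mathcal F_n}\|f-f_0\|_\infty+d_{\to,1}+h. \tag{5}$$

**Theorem 4.1 (Common population-risk rate).** *Suppose Assumption 4.1 and (4) hold, and let $0\le h\lesssim r_n$ in the quantile model. Then, in each of the three models,*

$$\mathbb E\,\mathcal L_{\mathcal G^*,h}(\widehat f)+\mathbb E\,\mathcal L_{\mathcal G^*,0}(\widehat f)=O(r_n).$$

Taking $h\asymp\varepsilon_n$ for quantiles and adding the three bounds gives the source's Theorem 4.1. Inequality (5) also contains the oracle inequalities in its Theorems C.1, C.3, and C.4. It removes their factor $1/h$ from the logarithm, allows $h=0$, and does not require a bounded kernel.

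### 4.3 Conversion to strong structural norms

For completeness, we derive the source's Theorem 4.2 as well. This step is the source's own argument, and we claim no simplification of it.

Let $M(f)=\mathbb E[\rho\{Y-f(X)\}\mid Z]$. The source's Assumption C.4 provides a bounded operator $T$ with $Tu_j=\sigma_jv_j$ and $\sigma_1\ge\sigma_2\ge\dots>0$. Here $(u_j)$ is an orthonormal basis of $L^2(P_X)$ and $(v_j)$ is orthonormal in $L^2(P_Z)$. Let $\Pi_J$ project onto the span of $v_1,\dots,v_J$. The assumption also provides a set $\mathcal U_\beta$ and constants $b\ge0$, $\beta>0$, and $0\le c_T<1$ such that, for all $f\in\mathcal U_\beta$ and $J\ge1$,

$$\begin{gathered}\|\Pi_JM(f)\|_2\lesssim J^b\mathcal L_{\mathcal G^*,0}(f),\qquad \sum_j j^{2\beta}\langle f-f_0,u_j\rangle^2\lesssim1,\\ \|\Pi_J\{M(f)+T(f-f_0)\}\|_2\le c_T\|\Pi_JT(f-f_0)\|_2.\end{gathered} \tag{6}$$

In the mean model, the last condition holds with $c_T=0$.

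**Corollary 4.1 (Strong-norm rates).** *Suppose the conditions of Theorem 4.1 and (6) hold, and $\mathbb P(\widehat f\in\mathcal U_\beta)\to1$. Let $a,c_2>0$.*

1. *If $\sigma_j^{-1}\lesssim j^a$, then $\|\widehat f-f_0\|_{L^2(P_X)}=O_P(r_n^{\beta/(a+b+\beta)})$.*
2. *If $\sigma_j^{-1}\lesssim\exp(c_2j^a)$, then $\|\widehat f-f_0\|_{L^2(P_X)}=O_P\{(\log n)^{-\beta/a}\}$.*

## 5 CONCLUSION

The common risk rate follows from a maximum of penalized Taylor polynomials, one rounding of the weights, and monotonicity of the score. Quantile smoothing enters only as a bias of order $h$. Like the source's results, these bounds concern exact empirical minimizers and do not address the optimization error of gradient training.

## AI USE STATEMENT

An AI system produced the text and proofs of this paper. The proofs have not been checked by a proof assistant.

# APPENDIX

## A RELATED WORK

The estimators, the rate, and the division of the risk into four terms are due to the source. Its proof is the only earlier one of the theorem that we know. Dikkala et al. (2020) analyze general conditional-moment games through localized complexities. Feng et al. (2026) study a different, two-stage neural estimator for smoothed IV quantiles.

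Yarotsky (2017), Schmidt-Hieber (2020), and Petersen & Zech (2024, Section 7.4) approximate smooth functions by combining Taylor polynomials with a partition of unity. Lu et al. (2021) and Nagler (2026) locate a grid cell, retrieve its coefficients, and repair the error near cell boundaries. Their longer constructions give sharper width–depth tradeoffs than are needed here.

The closest precedent for our construction is McShane's (1934) formula $\sup_c\{v(c)-L\|x-c\|\}$ for Lipschitz functions. Beck et al. (2019) and Jentzen & Riekert (2020) realize it with ReLU networks. Maxima of paraboloids are likewise used in max-plus approximation (Fleming & McEneaney, 2000). Lemma E.1 extends this idea to every smoothness order, and we know of no earlier use of that extension for networks. The squaring step in Lemma E.2 is Yarotsky's sawtooth construction.

The statistical devices are known. Weight rounding is the standard way to cover a network class (e.g., Schmidt-Hieber, 2020). Monotone bracketing is standard for nonsmooth moments (Chen et al., 2003; Chen & Pouzo, 2012). The exponential inequality in Appendix D.2 is a variant of those of Delyon (2009) and Catoni (2012). We prove everything that we use.

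## B DEFINITIONS

**ReLU networks.** A network of depth $D$ composes $D$ affine maps, with $t\mapsto t_+$ applied coordinatewise between consecutive maps. Its width is the size of its largest hidden layer. Its parameters are all the matrix entries and biases.

**Hölder classes.** Write $\zeta=k+\gamma$ with $k$ a nonnegative integer and $0<\gamma\le1$. The ball of radius $B_0$ consists of the functions $v$ on the cube satisfying

$$\max_{|\alpha|\le k}\|\partial^\alpha v\|_\infty+\max_{|\alpha|=k}\sup_{x\ne y}\frac{|\partial^\alpha v(x)-\partial^\alpha v(y)|}{\|x-y\|_2^\gamma}\le B_0.$$

## C PROOF SKETCH

Lemma C.1 is the only place where the three models are distinguished. Together with weight rounding (Lemma E.3), it gives the statistical bound in Lemma C.2. Optimality of $\widehat f$ then yields (5). The polynomial maximum (Lemmas E.1 and E.2) bounds the two approximation terms.

**Lemma C.1 (Score bounds).** *Under Assumption 4.1, $\rho_h$ is nondecreasing, and there is a function $U$ of $Y$ with $\mathbb E(U^2\mid Z)\lesssim1$ and $|\rho_h(Y-t)|\le U$ for all $|t|\le B_0+1$. For bounded measurable $f,f'$ and $h'\in\{0,h\}$,*

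$$P\big|\rho_h\{Y-f(X)\}-\rho_{h'}\{Y-f'(X)\}\big|\lesssim\|f-f'\|_\infty+|h-h'|. \tag{7}$$

**Lemma C.2 (Statistical error).** *Under Assumption 4.1, $\Delta=\sup_{f\in\mathcal F_n,\,g\in\mathcal G_n}|(P_n-P)\ell_{f,g}|$ satisfies $\mathbb E\Delta\lesssim\sqrt{H_n/n}$.*

The proof bounds $\Delta$ pointwise by a measurable variable, so $\mathbb E\Delta$ may be read as an outer expectation.

## D PROOFS

### D.1 Proof of the score bounds

*Proof of Lemma C.1.* Monotonicity is clear from the definitions. The mean and expectile scores are 2-Lipschitz and vanish at zero. This gives (7) and allows $U=2(|Y|+B_0+1)$.

For quantiles, take $U=1$. When $h=0$, the left side of (7) is the probability that $Y$ lies between $f(X)$ and $f'(X)$, which is at most $M_0\|f-f'\|_\infty$. Apply this bound to $f-hs$ and $f'-h's$, and integrate against $K(s)$. By (3), the left side of (7) is at most $M_0(\|f-f'\|_\infty+\mu_1|h-h'|)$. □

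### D.2 Proof of the statistical-error bound

*Proof of Lemma C.2.* Given $f\in\mathcal F_n$ and $g\in\mathcal G_n$, choose $f'$ and $g'$ within $1/n$ of them from the finite sets of Lemma E.3. Put

$$\rho_\pm=\rho_h\{Y-f'(X)\pm1/n\},\qquad \bar\ell=\max\{\rho_-g'(Z),\ \rho_+g'(Z)\}+U/n.$$

By monotonicity, $\ell_{f,g'}$ lies between $\rho_-g'(Z)$ and $\rho_+g'(Z)$. Also $|\ell_{f,g}-\ell_{f,g'}|\le U/n$. Hence

$$0\le\bar\ell-\ell_{f,g}\le B_0(\rho_+-\rho_-)+2U/n.$$

The right side has mean $O(1/n)$ by (7), so $(P_n-P)\ell_{f,g}\le(P_n-P)\bar\ell+O(1/n)$. Since $\mathcal G_n=-\mathcal G_n$,

$$\Delta\le R+O(1/n),\qquad R=\max_{\bar\ell}\,(P_n-P)\bar\ell.$$

This maximum runs over $e^{O(H_n)}$ functions, each bounded in magnitude by $V=(B_0+1)U$.

For every real $t$, the inequality $\log y\ge1-1/y$ gives

$$\log(1+t+t^2)\ge\frac{t+t^2}{1+t+t^2}\ge\frac{t-t^4}{1+t+t^2}=t-t^2.$$

Therefore, for $\lambda>0$,

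$$Pe^{\lambda\bar\ell-\lambda^2V^2}\le1+\lambda P\bar\ell+\lambda^2PV^2\le e^{\lambda P\bar\ell+\lambda^2PV^2}.$$

By independence, $\mathbb E\exp\{n\lambda(P_n-P)\bar\ell-n\lambda^2(P_n+P)V^2\}\le1$. Summing over $\bar\ell$ and applying Jensen's inequality gives

$$n\lambda\,\mathbb ER-2n\lambda^2PV^2\le O(H_n).$$

Take $\lambda=\sqrt{H_n/n}$, and use $PV^2\lesssim1$ and $H_n\ge1$. □

### D.3 Proofs of the main risk bounds

*Proof of Proposition 4.1.* Since $\mathbb E(U\mid Z)\lesssim1$, replacing a critic $g^*$ by $g$ changes $P\ell_{f,g^*}$ by $O(\|g-g^*\|_{L^1(P_Z)})$, uniformly over $f\in\mathcal F_n$. The criterion in (2) is uniformly within $\Delta$ of $\mathcal L_{\mathcal G_n,h}$. Thus, for every $f\in\mathcal F_n$,

$$\mathcal L_{\mathcal G^*,h}(\widehat f)\le\mathcal L_{\mathcal G_n,h}(\widehat f)+O(d_{\to,1})\le\mathcal L_{\mathcal G_n,h}(f)+2\Delta+O(d_{\to,1}).$$

All critics are bounded by $B_0$, and (1) gives $\mathcal L_{\mathcal G_n,0}(f_0)=0$. Two applications of (7) with $h'=0$ therefore yield

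$$\mathcal L_{\mathcal G_n,h}(f)\lesssim\|f-f_0\|_\infty+h,\qquad \mathcal L_{\mathcal G^*,0}(\widehat f)\le\mathcal L_{\mathcal G^*,h}(\widehat f)+O(h).$$

Take the infimum over $f$, take expectations, and apply Lemma C.2. □

*Proof of Theorem 4.1.* Apply Lemma E.2 in dimensions $d$ and $p$ with $N=\lceil n^{1/(d_{\max}+2\zeta)}\rceil$. Its networks fit within (4), so both approximation terms in (5) are $O(\varepsilon_n)$. Under (4), $H_n\lesssim n\varepsilon_n^2(\log n)^3=nr_n^2$. Every term in (5) is therefore $O(r_n)$. □

*Proof of Corollary 4.1.* For $f\in\mathcal U_\beta$, split the expansion of $f-f_0$ at index $J$. By (6), $(1-c_T)\|\Pi_JT(f-f_0)\|_2\le\|\Pi_JM(f)\|_2$, and hence

$$\|f-f_0\|_2\lesssim\sigma_J^{-1}\|\Pi_JT(f-f_0)\|_2+J^{-\beta}\lesssim\sigma_J^{-1}J^b\mathcal L_{\mathcal G^*,0}(f)+J^{-\beta}.$$

This applies to $\widehat f$ with probability tending to one, and Theorem 4.1 gives $\mathcal L_{\mathcal G^*,0}(\widehat f)=O_P(r_n)$. In the first case, take $J=\lceil r_n^{-1/(a+b+\beta)}\rceil$. In the second, take $J=\lfloor\{\log(1/r_n)/(2c_2)\}^{1/a}\rfloor$ for large $n$. The first term is then $O_P(r_n^{1/2}J^b)$, which is negligible beside $J^{-\beta}\asymp(\log n)^{-\beta/a}$. □

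## E AUXILIARY RESULTS

In the first two lemmas, $v$ lies in the Hölder ball on $[0,1]^d$, $N\ge2$ is an integer, and $\nu$ is the least even integer with $\nu\ge\zeta$. Constants depend only on $d$, $\zeta$, and $B_0$.

**Lemma E.1 (A maximum of polynomials).** *There are $N^d$ polynomials $\pi_c$, of degree at most $\nu$ and with coefficients $O(N^{\nu-\zeta})$, such that $\|v-\max_c\pi_c\|_\infty\lesssim N^{-\zeta}$.*

*Proof.* For $c\in\{1/N,2/N,\dots,1\}^d$, let $T_c$ be the degree-$k$ Taylor polynomial of $v$ at $c$. Its coefficients are $O(1)$, and Taylor's theorem gives $|v(x)-T_c(x)|\le C_0\|x-c\|_2^\zeta$ with $C_0=d^kB_0$. Define

$$\pi_c(x)=T_c(x)-C_0N^{\nu-\zeta}\|x-c\|_2^\nu,$$

which is a polynomial because $\nu$ is even. With $t=N\|x-c\|_2$,

$$-t^\zeta-t^\nu\ \le\ \frac{\pi_c(x)-v(x)}{C_0N^{-\zeta}}\ \le\ t^\zeta-t^\nu.$$

The right side is at most $1$ for every $c$. For the grid point nearest to $x$ we have $t\le\sqrt d$, so the left side is at least $-2d^{\nu/2}$. □

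**Lemma E.2 (Hölder approximation by ReLU networks).** *There is a network $f$, with output bounded by $B_0$, such that $\|f-v\|_\infty\lesssim N^{-\zeta}$. It has width $O(N^d)$, depth $O(\log N)$, and $O(N^d\log N)$ nonzero parameters, each of magnitude at most $2$.*

*Proof.* We first build a circuit with inputs $1,x_1,\dots,x_d$. Each gate computes $y_+$ or $ay+bz$ from earlier values $y,z$, where $|a|,|b|\le1$. Since $\max(y,z)=z+(y-z)_+$, a pairwise maximum, an absolute value, and clipping to a fixed interval each cost $O(1)$ gates.

*Monomials.* For $t_0\in[-1,1]$, set $t_{j+1}=2|t_j|-1\in[-1,1]$. Then $t_j^2=|t_j|-\frac14+\frac14t_{j+1}^2$, so

$$t_0^2=\sum_{j=0}^{L-1}4^{-j}\big(|t_j|-\tfrac14\big)+4^{-L}t_L^2.$$

Taking $L=\lceil\nu\log_4N\rceil$ computes squares to error $N^{-\nu}$ with $O(\log N)$ gates. The identity $yz=(\frac{y+z}2)^2-(\frac{y-z}2)^2$ does the same for products on $[-1,1]^2$. Multiply by one coordinate at a time, clipping to $[-1,1]$ after each step. This computes all the $O(1)$ monomials of degree at most $\nu$ to error $\nu N^{-\nu}$, with $O(\log N)$ gates in total.

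*The maximum.* Substituting these shared approximate monomials changes each $\pi_c$, and hence $\max_c\pi_c$, by $O(N^{\nu-\zeta}N^{-\nu})=O(N^{-\zeta})$. Choose an integer $0\le r\lesssim\log N$ such that $2^r$ bounds all the coefficients in magnitude. Each $2^{-r}\pi_c$ then costs $O(1)$ further gates. Take their maximum along a balanced binary tree, double it $r$ times, and clip to $[-B_0,B_0]$. Clipping cannot increase the error because $|v|\le B_0$. The circuit has $G=O(N^d)$ nodes and depth $D=O(\log N)$, with inputs at depth zero.

*Layers.* For $j=1,\dots,D+1$, let hidden layer $j$ hold $y_+$ and $(-y)_+$ for every node $y$ of depth less than $j$. Since $y=y_+-(-y)_+$, each unit and the output are computed from the preceding layer with at most four nonzero parameters of magnitude at most $2$. The width is at most $2G$, and there are $O(GD)$ nonzero parameters. □

**Lemma E.3 (Rounding).** *There is a set of $e^{O(H_n)}$ continuous functions, bounded by $B_0$, such that every member of $\mathcal F_n$ is within uniform distance $1/n$ of one of them. The same holds for $\mathcal G_n$.*

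*Proof.* Put $A=(\mathcal W+d_{\max}+1)\mathcal B_{\rm par}$ and $\eta=1/(n\mathcal DA^{\mathcal D})$. Pad the hidden layers with zeros to width $\mathcal W$, and round each parameter toward zero to a multiple of $\eta$. For an input in the cube, let $z_j$ and $z_j'$ be the outputs of layer $j$ before and after rounding. Then $\|z_j\|_\infty\le A^j$ and

$$\|z_j-z_j'\|_\infty\le A\|z_{j-1}-z_{j-1}'\|_\infty+\eta A^j.$$

By induction, $\|z_j-z_j'\|_\infty\le j\eta A^j\le1/n$. Clipping the rounded output to $[-B_0,B_0]$ preserves this bound.

A rounded network is specified by its depth and at most $\mathcal S$ pairs consisting of a position and a nonzero value. There are at most $\mathcal DA^2$ positions and $2A/\eta$ values. The number of rounded networks is therefore at most

$$\mathcal D\,(1+2n\mathcal D^2A^{\mathcal D+3})^{\mathcal S}=e^{O(H_n)}.\qquad\square$$
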